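\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\mI}{\mathrm{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\mathrm{sign}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{A contraction proof that one gradient step fools a random two-layer neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bubeck, Cherapanamjeri, Gidel and Tachet des Combes proved that one gradient step changes the sign of a random two-layer network, treating smooth activations and the ReLU separately. We give one short proof of both theorems, under weaker conditions on the width and the dimension. The idea is to apply the Rademacher contraction principle to the Taylor remainder of the network. Apart from the effect of a few neurons, this dominates the remainder on a whole ball by a linear function. Its slope is small, by the same computation that shows the gradient to be large. The proof needs neither a discretization of the ball nor an analysis of the dependence between the step and the weights.
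\end{abstract}

\section{Introduction}
Fix an input $x\in\R^d$ with $\|x\|=\sqrt d$, and consider the random network
\[
f(y)=\frac1{\sqrt k}\sum_{\ell=1}^k a_\ell\,\psi(w_\ell\cdot y),\qquad y\in\R^d .
\]
The weights $w_\ell\sim\cN(0,\frac1d\mI_d)$ and the uniform signs $a_\ell\in\{-1,+1\}$ are all independent. Call $\psi$ \emph{admissible} if it is not constant and $\psi(t)=\psi(0)+\int_0^t\psi'(s)\,ds$ for a bounded Borel function $\psi'$ that is continuous at almost every point. The ReLU is admissible, and so is every non-constant Lipschitz function with a Lipschitz derivative. We show that a gradient step of constant length, which is much shorter than $x$, changes the sign of $f$.

\begin{theorem}\label{thm:main}
For every admissible $\psi$ there are constants $C,c>0$ with the following property. Let $\gamma\in(0,1/2]$, let $r$ satisfy
\[
C\sqrt{\log(1/\gamma)}\;\le\; r\;\le\; c\,\min\Big(\sqrt k,\ \sqrt{d/\log(4k)}\Big),
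\]
and put $\eta=-r\,\sign(f(x))$. With probability at least $1-\gamma$,
\[
f(x)\,f(x+\eta\nabla f(x))<0\qquad\text{and}\qquad\|\eta\nabla f(x)\|\le Cr .
\]
\end{theorem}

In particular, with $C'=(C/c)^2$, the step size $|\eta|=C\sqrt{\log(1/\gamma)}$ works whenever
\begin{equation}\label{eq:cond}
k\ge C'\log(1/\gamma)\qquad\text{and}\qquad d\ge C'\log(4k)\log(1/\gamma).
\end{equation}
This gives both main theorems of \cite{BCGT}, because for large $C_1,C_2$ their hypotheses imply \eqref{eq:cond}.
\begin{itemize}
\item For smooth $\psi$, they assume $k\ge C_1\log^3(1/\gamma)$ and $d\ge C_2\log(k/\gamma)\log(1/\gamma)$. It suffices to note that $\log(1/\gamma)\ge\log 2$ and $\log(4k)\le2\log(k/\gamma)$.
\item For the ReLU, they assume $k\ge C_1d\log^2(d)$ and $d/\log(d)\ge C_2\log^4(k)\log(1/\gamma)$, where $d\ge2$. The first condition gives $k\ge\max(d,4)$, hence $\log(4k)\le2\log^4(k)$. The second then gives both parts of \eqref{eq:cond}.
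\end{itemize}
The statements in \cite{BCGT} are written for $\gamma\in(0,1)$, but their proofs implicitly keep $\gamma$ away from $1$, and we make this explicit. Some such restriction is necessary: as $\gamma\to1$ the smooth statement would allow $k=1$ and $\psi(t)=2+\sin t$, for which $f$ never changes sign. The threshold $1/2$ can be replaced by any number below $1$ by changing the constants.

\subsection{Related works}
Adversarial examples were discovered in \cite{Szegedy}, and \cite{Goodfellow} attributed them to the near-linearity of neural networks. Daniely and Schacham \cite{DS} proved that gradient flow finds them in random ReLU networks of decreasing widths. The proofs in \cite{BCGT} bound the variation of $\nabla f$ on a ball, using a fine net over pairs consisting of a perturbation and a direction. For the ReLU, a further argument handles the neurons that switch inside a cell of the net. Bartlett, Bubeck and Cherapanamjeri \cite{BBC} carried this method to deep ReLU networks. There are also results for lazily trained networks \cite{WUMA} and for convolutional networks \cite{DM}.

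The closest alternative proof is due to Montanari and Wu \cite{MW}, who use Gaussian output weights and were the first to remove the upper bound on the width. They describe the preactivations after the step by conditioning the weight matrix on both sides. They then control an empirical process indexed by three parameters, through a uniform central limit theorem. Their non-asymptotic version requires $d$ to be at least of the order of the inverse of the confidence parameter, so it does not contain the theorems of \cite{BCGT}. They also treat deep networks and locally Lipschitz activations, which we do not. Our argument uses no description of the preactivations after the step and no limit theorem. Appendix~\ref{app}, which is not needed for Theorem~\ref{thm:main}, shows that it too extends to arbitrary width.

Our tools are classical, and the contribution is the way they are combined. Lemma~\ref{lem:grad} is the projection argument of \cite{BCGT}, where the fact that few neurons lie near the kink of the ReLU is also used. Lemma~\ref{lem:contraction} is the contraction principle of Ledoux and Talagrand \cite[Theorem 4.12]{LT} in one-sided form. It is the usual way to remove nonlinearities in generalization bounds \cite{BM}; see \cite{LCG} for an instance where smoothness first supplies a small Lipschitz constant. Setting aside the few large coordinates of a random linear image, as in Lemma~\ref{lem:few}, is familiar from random hyperplane tessellations \cite{PV,DiM}. We prove all four lemmas below, quoting only Hoeffding's inequality and the $\chi^2$ tail bound.

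\subsection{The landscape around the input}
Theorem~\ref{thm:main} follows quickly from the fact that $f$ is almost affine on a large ball around $x$.

\begin{theorem}\label{thm:linear}
For every admissible $\psi$ and $\epsilon\in(0,1]$ there are constants $C,c>0$ with the following property. If $0<R\le c\min(\sqrt k,\sqrt{d/\log(4k)})$, then with probability at least $1-Ce^{-c\min(k,d)}$,
\[
\max_{\|\delta\|\le R}\big|f(x+\delta)-f(x)-\nabla f(x)\cdot\delta\big|\le\epsilon R .
\]
\end{theorem}

Since the bound is uniform, $\delta$ may depend on the network in any way. Unlike the corresponding estimates in \cite{BCGT}, it says nothing about $\nabla f(x+\delta)$. Working with values is what lets us treat the ReLU like a smooth function: the remainder of a ReLU neuron is Lipschitz, although its derivative jumps.

\subsection{Proof strategy}
The preactivations $g_\ell=w_\ell\cdot x$ are independent standard Gaussians. For a Borel function $h$, write $\|h\|_2^2=\E[h(g_1)^2]$ and
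\[
S_h=\frac1{\sqrt k}\sum_{\ell=1}^k a_\ell h(g_\ell),\qquad G_h=\frac1{\sqrt k}\sum_{\ell=1}^k a_\ell h(g_\ell)\,w_\ell .
\]
Then $f(x)=S_\psi$ and, almost surely, $\nabla f(x)=G_{\psi'}$. We will see that $\|G_h\|\approx\|h\|_2$.

As long as its preactivation moves by less than $\tau$, the Taylor remainder of neuron $\ell$ is $\omega(g_\ell)$-Lipschitz, where
\begin{equation}\label{eq:omega}
\omega(t)=\sup_{|s|<\tau}|\psi'(t+s)-\psi'(t)| .
\end{equation}
Contraction replaces each such remainder by the linear function of slope $\omega(g_\ell)$. Their signed sum becomes $G_\omega\cdot\delta$, whose maximum on the ball is $R\|G_\omega\|\approx R\|\omega\|_2$. This is small when $\tau$ is a small constant: $\omega\le L\tau$ if $\psi'$ is $L$-Lipschitz, and $\omega(t)\le\one\{|t|\le\tau\}$ for the ReLU. Moves larger than $\tau$ are rare enough to be handled by the triangle inequality.

\subsection{Size of the value and of the gradient}
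Multiplying $\psi$ by a positive number affects only the constants in our theorems, so we assume from now on that $|\psi(0)|\le1$ and $|\psi'|\le1$. We say that an event holds \emph{with overwhelming probability} if it fails with probability at most $Ce^{-c\min(k,d)}$, where $C,c>0$ depend only on $\psi$ and $\epsilon$.

\begin{lemma}\label{lem:value}
If $|h(t)|\le2\max(1,|t|)$ for all $t$, then $\P(|S_h|\ge u)\le2e^{-u^2/16}$ for all $u>0$.
\end{lemma}

\begin{proof}
For every $\lambda$ we have $\E e^{\lambda a_1h(g_1)}=\E\cosh(\lambda h(g_1))\le\cosh(2\lambda)\,\E\cosh(2\lambda g_1)\le e^{4\lambda^2}$. By independence $\E e^{\lambda S_h}\le e^{4\lambda^2}$. Apply Markov's inequality with $\lambda=\pm u/8$.
\end{proof}

\begin{lemma}\label{lem:grad}
If $|h|\le2$ and $\epsilon\in(0,1]$, then $\big|\|G_h\|-\|h\|_2\big|\le\epsilon$ with overwhelming probability.
\end{lemma}

\begin{proof}
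The coordinate of $G_h$ along $x/\sqrt d$ is $S_{\tilde h}/\sqrt d$, where $\tilde h(t)=th(t)$. By Lemma~\ref{lem:value}, its absolute value is at most $\epsilon/2$ with overwhelming probability.

The projections of the $w_\ell$ on $x^\perp$ are Gaussian and independent of all the $a_\ell$ and $g_\ell$. Hence the norm of the projection of $G_h$ on $x^\perp$ has the law of $\sqrt{AB}$, where $A=\frac1k\sum_\ell h(g_\ell)^2\le4$ and $B\sim\chi^2_{d-1}/d$ are independent. We use Hoeffding's inequality, $\P(|A-\|h\|_2^2|\ge u)\le2e^{-ku^2/8}$, and the bound $\P(|\chi_n^2-n|\ge un)\le2e^{-nu^2/8}$ for $0<u<1$ (see \cite[Chapter 2]{W}). They show that $|A-\|h\|_2^2|$ and $|B-1|$ are at most $\epsilon^2/20$ with overwhelming probability; bounded values of $d$ are absorbed in the constant $C$. On this event $|\sqrt{AB}-\|h\|_2|\le|AB-\|h\|_2^2|^{1/2}\le\epsilon/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:linear}}\label{sec:linear}
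The first lemma handles the small moves of the preactivations.

\begin{lemma}[Contraction principle]\label{lem:contraction}
Let $T\subset\R^k$ be compact and nonempty, and let $\phi_\ell:\R\to\R$ be $L_\ell$-Lipschitz with $\phi_\ell(0)=0$. For every convex nondecreasing $\Phi:\R\to\R$,
\[
\E\,\Phi\Big(\max_{t\in T}\sum_{\ell=1}^k a_\ell\phi_\ell(t_\ell)\Big)\le\E\,\Phi\Big(\max_{t\in T}\sum_{\ell=1}^k a_\ell L_\ell t_\ell\Big).
\]
\end{lemma}

\begin{proof}
We replace $\phi_\ell(t_\ell)$ by $L_\ell t_\ell$ for one index $\ell$ at a time. Fix the other signs, and let $H(t)$ be the sum of the other terms. Let $p=H(s)+\phi_\ell(s_\ell)$ and $q=H(t)-\phi_\ell(t_\ell)$ be the maxima for $a_\ell=1$ and $a_\ell=-1$, and let $p',q'$ be the corresponding maxima after the replacement. Since $|\phi_\ell(u)|\le L_\ell|u|$, both $p$ and $q$ are at most $M=\max(p',q')$. Test $p'$ at whichever of $s,t$ has the larger $\ell$-th coordinate, and $q'$ at the other. This gives
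\[
p'+q'\ge H(s)+H(t)+L_\ell|s_\ell-t_\ell|\ge p+q .
\]
Convexity and then monotonicity yield $\Phi(p)+\Phi(q)\le\Phi(M)+\Phi(p+q-M)\le\Phi(p')+\Phi(q')$.
\end{proof}

The second lemma handles the large moves. We write $u_+=\max(u,0)$.

\begin{lemma}\label{lem:few}
Let $0<R\le\frac\tau4\sqrt{d/\log(4k)}$. With probability at least $1-e^{-d/2}$,
\[
\max_{\|\delta\|\le R}\ \sum_{\ell=1}^k(|w_\ell\cdot\delta|-\tau)_+\le\frac{2R^2}\tau .
\]
\end{lemma}

\begin{proof}
If $s\in\{-1,0,1\}^k$ has $m\ge1$ nonzero entries, then $V_s=\sum_\ell s_\ell w_\ell$ has the law of $\sqrt{m/d}\,Y$ with $Y\sim\cN(0,\mI_d)$. Since $\E e^{\|Y\|^2/4}=2^{d/2}$,
\[
\P\big(\|Y\|^2\ge4d+4m\log(4k)\big)\le e^{-d/2}(4k)^{-m}.
\]
There are at most $(2k)^m$ such vectors $s$, and $\sum_{m\ge1}2^{-m}=1$. So with probability at least $1-e^{-d/2}$, every $s$ satisfies
\[
\|V_s\|\le2\sqrt m+2m\sqrt{\log(4k)/d}\le2\sqrt m+\frac{m\tau}{2R}.
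\]
Given $\delta$, take $s_\ell=\sign(w_\ell\cdot\delta)\one\{|w_\ell\cdot\delta|>\tau\}$. The sum in the statement then equals
\[
V_s\cdot\delta-m\tau\le2R\sqrt m-\frac{m\tau}2\le\frac{2R^2}\tau.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
The function $\omega$ in \eqref{eq:omega} is Borel, since the supremum and the infimum of $\psi'$ on $(t-\tau,t+\tau)$ are semicontinuous in $t$. It is at most $2$, and tends to $0$ almost everywhere as $\tau\to0$. By dominated convergence we can fix $\tau=\tau(\psi,\epsilon)>0$ with $\|\omega\|_2\le\epsilon/8$. Assume $R\le\frac{\epsilon\tau}8\min(\sqrt k,\sqrt{d/\log(4k)})$.

Split the remainder of neuron $\ell$ as
\[
\psi(g_\ell+t)-\psi(g_\ell)-\psi'(g_\ell)t=\int_0^t\big(\psi'(g_\ell+s)-\psi'(g_\ell)\big)\,ds=\phi_\ell(t)+\xi_\ell(t),
\]
where $\phi_\ell$ is the contribution of $|s|<\tau$ to the integral and $\xi_\ell$ is that of $|s|\ge\tau$. Then $\phi_\ell$ is $\omega(g_\ell)$-Lipschitz, $\phi_\ell(0)=0$, and $|\xi_\ell(t)|\le2(|t|-\tau)_+$. The remainder $f(x+\delta)-f(x)-\nabla f(x)\cdot\delta$ is the sum of a near part and a far part,
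\[
N(\delta)=\frac1{\sqrt k}\sum_{\ell=1}^k a_\ell\phi_\ell(w_\ell\cdot\delta)\qquad\text{and}\qquad F(\delta)=\frac1{\sqrt k}\sum_{\ell=1}^k a_\ell\xi_\ell(w_\ell\cdot\delta).
\]
By Lemma~\ref{lem:few}, with overwhelming probability,
\begin{equation}\label{eq:far}
\max_{\|\delta\|\le R}|F(\delta)|\le\frac{4R^2}{\tau\sqrt k}\le\frac{\epsilon R}2 .
\end{equation}

Let $Z=\max_{\|\delta\|\le R}N(\delta)/R$. Conditionally on the weights, the functions $\phi_\ell$ and the set $T=\{(w_\ell\cdot\delta)_{\ell\le k}:\|\delta\|\le R\}$ are fixed, while the $a_\ell$ are still independent uniform signs. Thus Lemma~\ref{lem:contraction} compares $Z$ with $\max_{\|\delta\|\le R}G_\omega\cdot\delta/R=\|G_\omega\|$. Taking $\Phi(u)=(\frac u{R\sqrt k}-\frac\epsilon4)_+$ and averaging over the weights, we get
\[
\frac\epsilon4\,\P\Big(Z>\frac\epsilon2\Big)\le\E\Big(Z-\frac\epsilon4\Big)_+\le\E\Big(\|G_\omega\|-\frac\epsilon4\Big)_+\le2\,\P\Big(\|G_\omega\|>\frac\epsilon4\Big)^{1/2}.
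\]
The last step is Cauchy--Schwarz, with $\E\|G_\omega\|^2=\E[\omega(g_1)^2\|w_1\|^2]\le4$. Since $\|\omega\|_2\le\epsilon/8$, Lemma~\ref{lem:grad} now shows that $Z\le\epsilon/2$ with overwhelming probability. The same holds with $-N$ in place of $N$, by symmetry of the signs. Adding \eqref{eq:far} finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
Let $\kappa=\|\psi'\|_2$, which lies in $(0,1]$ because $\psi$ is not constant. Apply Lemma~\ref{lem:value} to $\psi$, Lemma~\ref{lem:grad} to $\psi'$, and Theorem~\ref{thm:linear} with $R=2r$ and $\epsilon=\kappa^2/16$. This choice of $R$ is allowed if the constant $c\le1$ in Theorem~\ref{thm:main} is small enough. We obtain
\[
|f(x)|<\frac{\kappa^2r}8,\qquad\frac\kappa2\le\|\nabla f(x)\|\le2,\qquad\max_{\|\delta\|\le2r}|f(x+\delta)-f(x)-\nabla f(x)\cdot\delta|\le\frac{\kappa^2r}8 .
\]
As $\min(k,d)\ge r^2$, the total failure probability is at most $C_0e^{-c_0r^2}$, with $C_0,c_0>0$ depending only on $\psi$. This is at most $C_0\gamma^{c_0C^2}\le\gamma$ for $C$ large, since $\gamma\le1/2$.

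On the good event, $f(x)\ne0$ almost surely. Indeed, some $\psi'(g_\ell)$ is nonzero there. Once all other variables are fixed, $f(x)=0$ confines $g_\ell$ to a level set of $\psi$. The points of that set at which $\psi$ has a nonzero derivative are isolated, hence countable.

Finally, the step $\delta=\eta\nabla f(x)$ has norm at most $2r$, and therefore
\[
\sign(f(x))\,f(x+\delta)\le|f(x)|-r\|\nabla f(x)\|^2+\frac{\kappa^2r}8<\frac{\kappa^2r}8-\frac{\kappa^2r}4+\frac{\kappa^2r}8=0 .
\]
This proves Theorem~\ref{thm:main}, and with it both theorems of \cite{BCGT}. \qed

\appendix
\section{Appendix: arbitrary width}\label{app}
The factor $\log(4k)$ entered only through Lemma~\ref{lem:few}. A second use of contraction, together with a covering at constant relative scale, removes it. This goes beyond the statements of \cite{BCGT}.

\begin{theorem}
Theorems \ref{thm:main} and \ref{thm:linear} remain true with $\sqrt d$ in place of $\sqrt{d/\log(4k)}$. In particular, \eqref{eq:cond} can be replaced by $\min(k,d)\ge C'\log(1/\gamma)$.
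\end{theorem}

\begin{proof}
Keep the notation of Section~\ref{sec:linear}, and let $R\le c\sqrt{\min(k,d)}$. The bound on $N$ holds for every $R$, and Section~\ref{sec:main} is unchanged. By symmetry of the signs, it suffices to show that $\max_{\|\delta\|\le R}F(\delta)\le\epsilon R/2$ with overwhelming probability.

Fix $\rho\in(0,1)$ with $\epsilon/(4\rho)\ge6+\log(3/\rho)$, and put $\lambda=d/(\rho R)$. By the usual volume bound, the ball of radius $R$ is covered by at most $(3/\rho)^d$ balls of radius $\rho R$ centered in it. Let $\delta_0$ be one of the centers. Conditionally on the weights, apply Lemma~\ref{lem:contraction} to the $2$-Lipschitz functions $t\mapsto\xi_\ell(w_\ell\cdot\delta_0+t)-\xi_\ell(w_\ell\cdot\delta_0)$. Since $Y=\sqrt{d/k}\sum_\ell a_\ell w_\ell$ is a standard Gaussian vector,
\begin{equation}\label{eq:cell}
\E\exp\Big(\lambda\max_{\|v\|\le\rho R}\big(F(\delta_0+v)-F(\delta_0)\big)\Big)\le\E e^{2\sqrt d\|Y\|}\le e^{4d}\,\E e^{\|Y\|^2/4}\le e^{5d}.
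\end{equation}

Next, write $w_1\cdot\delta_0=\|\delta_0\|X/\sqrt d$ with $X\sim\cN(0,1)$. Then
\[
\frac\lambda{\sqrt k}|\xi_1(w_1\cdot\delta_0)|\le\theta|X|\one\{|X|>K\},\quad\text{where }\theta=\frac2\rho\sqrt{\frac dk},\quad K=\frac{\tau\sqrt d}R\ge\frac\tau c\max\Big(1,\sqrt{\frac dk}\Big).
\]
For $c$ small in terms of $\tau$ and $\rho$, we have $K\ge4\theta$ and $\E[X^2e^{X^2/4}\one\{|X|>K\}]\le\rho^2/4$. The neurons are i.i.d.\ and $\cosh u\le1+u^2e^{|u|}$, so
\begin{equation}\label{eq:center}
\E e^{\lambda F(\delta_0)}\le\big(\E\cosh(\theta X\one\{|X|>K\})\big)^k\le(1+\theta^2\rho^2/4)^k\le e^d .
\end{equation}
Apply Markov's inequality at level $\epsilon R/4$ in \eqref{eq:cell} and \eqref{eq:center}, and sum over the centers. The failure probability is at most $2(3/\rho)^de^{5d-\epsilon d/(4\rho)}\le2e^{-d}$.
\end{proof}

\end{document}
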